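\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{parskip}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\dv}{\,\mathrm{d}v}

\begin{document}

\title{A short analysis of multi-probe consistent hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Abstract}

We give a short proof of Appleton and O'Reilly's theorem that multi-probe
consistent hashing, with $n$ nodes and $K$ hashes per key, has peak-to-average
load ratio $\frac{K}{K-1} + o(1)$ with high probability. As in their analysis,
hash values are independent and uniform. The proof uses a linear change of
variables, the variance of a binomial and Markov's inequality. It covers every
$K \geq 2$, removing the restriction $K \ll \frac{\sqrt{n}}{\ln n}$.

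\section{Introduction}

Consistent hashing, due to Karger et al.\ \cite{Karger1997}, assigns keys to
nodes so that few keys move when a node joins or leaves. In its basic form, nodes
and keys are hashed to a ring and each key goes to the node that follows it.

The \emph{load} of a node is its share of the keys. With $n$ nodes and largest
load $Z$, the \emph{peak-to-average load ratio} is $nZ$. In the basic scheme this
ratio is of order $\ln n$, because some gaps between nodes are that much longer
than average.

Appleton and O'Reilly's \emph{multi-probe consistent hash} \cite{Appleton2015}
hashes a key to $K$ points, called \emph{probes}, and uses the probe nearest to
its following node. Their main theorem is that $nZ = \frac{K}{K-1} + o(1)$ with
high probability, for $2 \leq K \ll \frac{\sqrt{n}}{\ln n}$. Their proof
approximates the gaps by independent exponentials, estimates the expected peak
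load, bounds the longest gap, and applies McDiarmid's inequality within an
induction on $K$. Later work such as Guan's \cite{Guan2025} quotes the result. We
know of no other proof.

Our proof has three steps:
\begin{enumerate}
  \item Cut the ring into $n$ layers, of which the $j$th is shared equally by the
    $j$ longest gaps. The layers have the same lengths, in distribution, as the
    pieces of a randomly cut interval.
  \item Read off the peak load exactly, as an average of reciprocals of (shifted)
    binomial variables.
  \item Replace each binomial by its approximate mean, and bound the error by its
    standard deviation.
\end{enumerate}
The last step finds the constant $\frac{K}{K-1}$ and proves concentration in a
single calculation, for all $K \geq 2$ at once.

The change of variables in step 1 is classical. It goes back to Sukhatme
\cite{Sukhatme1937} and R\'enyi \cite{Renyi1953} for exponential samples, and
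Durbin \cite{Durbin1961} applied it to uniform spacings; see Pyke's survey
\cite{Pyke1965}. Sharing layers equally is familiar from Littlechild and Owen's
cost allocation rule \cite{Littlechild1973}. The integral in step 2 is the
quantity $Z_K$ of \cite{Appleton2015} written in a different variable. Step 3
uses the standard identity behind negative moments of the binomial; see Chao and
Strawderman \cite{Chao1972}. Our contribution is to combine these, and we prove
each of them where it is needed.

\section{Analysis}

As in \cite{Appleton2015}, an event holds `with high probability' if it fails
with probability $n^{-\Omega(1)}$.

The $n$ node hashes and the $K$ probes of a key are independent uniform points of
a ring of length 1.\footnote{The statement in \cite{Appleton2015} speaks of a
  `universal ranged hash family', and its proof treats the hashes as independent
  and uniform. Section \ref{section:discussion} shows that pairwise independence
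  would not suffice.} The \emph{distance} of a point is the length of the arc
from it to the next node. The probe of least distance \emph{wins}, and the key
goes to the node after it; ties have probability zero. The load of a node is the
probability that it receives the key, with the node hashes held fixed. Thus the
peak load $Z$ is a function of the node hashes.

\subsection{Cutting the ring into layers}

The \emph{gap} of a node is the arc leading to it from the previous node. Number
the nodes so that their gaps have lengths $x_1 \geq \cdots \geq x_n$, and put
$x_{n+1} = 0$.

Let \emph{layer} $j$ be the set of points whose distance lies in
$[x_{j+1}, x_j)$. It consists of $j$ equal arcs, one in each of the gaps
$1, \ldots, j$, so its length is
\begin{equation}
y_j = j\,(x_j - x_{j+1}).
\end{equation}
The layers partition the ring, so the partial sums $u_j = y_1 + \cdots + y_j$
rise from $u_0 = 0$ to $u_n = 1$. For $0 < v < 1$, let $N(v)$ be the index $j$
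with $u_{j-1} < v \leq u_j$.

\begin{lemma} \label{lemma:binomial}
For each $0 < v < 1$ we have $N(v) - 1 \sim \Bin(n-1, v)$.
\end{lemma}

\begin{proof}
An affine bijection between simplices has constant Jacobian, so it preserves the
uniform distribution. Now $n-1$ independent uniform points of $[0,1]$, once
sorted, are uniform on $\{0 \leq t_1 \leq \cdots \leq t_{n-1} \leq 1\}$. Hence
the lengths of the $n$ pieces into which they cut $[0,1]$ are uniform on
\[
\Delta = \{z \in \mathbb{R}^n : z_i \geq 0,\ z_1 + \cdots + z_n = 1\}.
\]
Opening the ring at a fixed node shows that the unsorted gaps have this
distribution. Since $\Delta$ is symmetric in its coordinates, $x$ is uniform on
the part of $\Delta$ where they decrease.

The linear map $x \mapsto y$ is a bijection from that part onto all of $\Delta$,
with inverse $x_i = \sum_{j \geq i} y_j / j$. So $y$ is uniform on $\Delta$, and
its partial sums $u_1, \ldots, u_{n-1}$ are distributed as $n-1$ sorted
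independent uniform points. The number of them below $v$ is $N(v) - 1$.
\end{proof}

\subsection{Probing the layers $K$ times}

Our goal is Theorem \ref{theorem:main}. We first express the peak load in terms
of $N$.

\begin{lemma} \label{lemma:peak}
For any placement of the nodes at distinct points,
\begin{equation}
Z = \sum_{j=1}^n \frac{u_j^K - u_{j-1}^K}{j}
  = \int_0^1 \frac{K v^{K-1}}{N(v)} \dv.
\end{equation}
\end{lemma}

\begin{proof}
The winning probe lies in layers $1, \ldots, j$ exactly when all $K$ probes do,
which has probability $u_j^K$. So it lies in layer $j$ with probability
$u_j^K - u_{j-1}^K$. Permuting the $j$ arcs of this layer preserves lengths and
distances, so nodes $1, \ldots, j$ share that probability equally. Node $i$
therefore has load $\sum_{j \geq i} (u_j^K - u_{j-1}^K)/j$, which is largest for
$i = 1$. The integral equals the sum because $N = j$ on $(u_{j-1}, u_j)$.
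\end{proof}

Replacing $N(v)$ by $nv$ turns the integral into $\frac{K}{K-1}\frac{1}{n}$. It
remains to bound the error.

\begin{theorem} \label{theorem:main}
For independent uniform hashes, every $n \geq 1$ and every $K \geq 2$,
\begin{equation} \label{equation:main}
\E\left| nZ - \frac{K}{K-1} \right| \leq \frac{4}{\sqrt{n}}.
\end{equation}
With probability at least $1 - 4n^{-1/4}$, the peak load is within $n^{-5/4}$ of
$\frac{K}{K-1}\frac{1}{n}$. In particular it is
$\frac{K}{K-1}\frac{1}{n} + o\left(\frac{1}{n}\right)$ both in expectation and
with high probability, uniformly in $K$.
\end{theorem}

\begin{proof}
Since $\int_0^1 K v^{K-2} \dv = \frac{K}{K-1}$, Lemma \ref{lemma:peak} gives
\begin{equation} \label{equation:error}
nZ - \frac{K}{K-1} = \int_0^1 K v^{K-2} R(v) \dv,
\qquad \text{where } R(v) = \frac{nv - N(v)}{N(v)}.
\end{equation}
Fix $v$ and let $B \sim \Bin(n, v)$. By Lemma \ref{lemma:binomial} and
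$\binom{n-1}{j-1} = \frac{j}{n}\binom{n}{j}$, we have
$\Pr(N(v) = j) = \frac{j}{nv} \Pr(B = j)$ for $1 \leq j \leq n$. Therefore
\begin{equation} \label{equation:binomial}
\E|R(v)| = \sum_{j=1}^n \frac{|nv - j|}{nv} \Pr(B = j)
\leq \frac{\sqrt{\operatorname{Var} B}}{nv} \leq \frac{1}{\sqrt{nv}}.
\end{equation}
Integrating,
\[
\E\left| nZ - \frac{K}{K-1} \right|
\leq \frac{1}{\sqrt{n}} \int_0^1 K v^{K-5/2} \dv
= \frac{K}{K - \frac{3}{2}} \cdot \frac{1}{\sqrt{n}} \leq \frac{4}{\sqrt{n}}.
\]
By Markov's inequality, $\left|nZ - \frac{K}{K-1}\right|$ exceeds $n^{-1/4}$ with
probability at most $4n^{-1/4}$.
\end{proof}

This completes the proof of Theorem 1 of \cite{Appleton2015}, and also proves
Lemma 1 of that paper.

\subsection{Further properties}

Equation \ref{equation:error} gives two further facts, which are not needed
above. The second shows that the theorem also holds under the stricter meaning of
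`with high probability', where the failure probability must be $O(n^{-c})$ for
every constant $c$.

\begin{theorem} \label{theorem:further}
For independent uniform hashes, every $n \geq 1$ and every $K \geq 2$:
\begin{enumerate}
  \item Mean: $\E[nZ] = \frac{K}{K-1}\left(1 - \binom{n+K-1}{n}^{-1}\right)$.
  \item Tails: For any $c, \delta > 0$, the probability that
    $\left|nZ - \frac{K}{K-1}\right| > n^{-1/2+\delta}$ is $O(n^{-c})$, with a
    constant depending only on $c$ and $\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Mean: Drop the absolute values from the sum in Equation \ref{equation:binomial}.
It would then vanish if it included $j = 0$, so
$\E R(v) = -\Pr(B = 0) = -(1-v)^n$. Substitute this into Equation
\ref{equation:error}, and use
$\int_0^1 v^{K-2}(1-v)^n \dv = \frac{(K-2)!\,n!}{(n+K-1)!}$.

Tails: Write $\|X\|_p = (\E|X|^p)^{1/p}$ and fix an even $p \geq c/\delta$.
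Implied constants depend only on $p$. Fix $v$, put $\lambda = nv$, and abbreviate
$N(v)$ and $R(v)$ to $N$ and $R$. We claim that $\|R\|_p = O(\lambda^{-1/2})$.
For $\lambda \leq 1$ this follows from $|R| \leq 1$, so let $\lambda > 1$.

By Lemma \ref{lemma:binomial}, $N - \E N$ is distributed as a sum of $n-1$
independent centered indicators. Expand its $q$th moment, for $q \in \{p, 3p\}$.
A term vanishes if some indicator occurs in it exactly once, so each remaining
term involves $r \leq q/2$ distinct indicators. For each $r$ there are $O(n^r)$
such terms, each of absolute value at most $v^r$. So the moment is
$O(\lambda^{q/2})$. As $|\E N - \lambda| \leq 1$, the variable
$W = 2|N - \lambda|/\lambda$ has $\|W\|_q = O(\lambda^{-1/2})$.

If $N \geq \lambda/2$ then $|R| \leq W$. Otherwise $W > 1$ and
$|R| \leq \lambda \leq \lambda W^3$. Hence
$\|R\|_p \leq \|W\|_p + \lambda \|W\|_{3p}^3 = O(\lambda^{-1/2})$, as claimed.
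Minkowski's integral inequality now gives
\[
\left\| nZ - \frac{K}{K-1} \right\|_p
\leq \int_0^1 K v^{K-2} \|R(v)\|_p \dv = O(n^{-1/2}).
\]
Markov's inequality for the $p$th power bounds the probability by
$O(n^{-p\delta}) = O(n^{-c})$.
\end{proof}

\subsection{Proof summary}

\begin{table}[ht]
  \centering
  \caption{Ingredients and range of each proof}
  \label{table:proofs}
  \begin{tabular}{|r || r | r|}
    \hline
     & Appleton and O'Reilly & Theorem \ref{theorem:main} \\
    \hline
    Distribution of gaps & Poisson approximation & Exact \\
    Formula for peak load & Up to $o(\frac{1}{n})$ & Exact \\
    Separate estimate of the mean & Yes & No \\
    Bound on the longest gap & Yes & No \\
    Induction on $K$ & Yes & No \\
    Tail inequality & McDiarmid & Markov \\
    Range & $2 \leq K \ll \frac{\sqrt{n}}{\ln n}$ & $K \geq 2$ \\
    \hline
  \end{tabular}
\end{table}

Table \ref{table:proofs} sets the two arguments side by side.

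\section{Discussion}

The layers explain the constant. Lay them end to end along $[0,1]$, farthest from
the nodes first. The winning layer is then located by the maximum $V$ of $K$
uniform variables, and about $nV$ nodes share it. The node with the longest gap
has a share in every layer, so its load relative to the average is about
$\E[1/V] = \frac{K}{K-1}$. For $K = 1$ this expectation diverges, in keeping with
the logarithmic imbalance of the basic scheme.

Our results also hold for a ring assembled from independent exponential gaps of
equal rate, the approximation adopted in \cite{Appleton2015}. Rescaling that ring
to length 1 changes no load, and makes the gaps uniform on $\Delta$.

However, some assumption beyond pairwise independence of the node hashes is
necessary. Divide the ring into $n \geq 2$ equal cells. With probability
$1 - \frac{1}{n}$ match the nodes to the cells at random, and otherwise put all
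nodes in one random cell. Place each node independently and uniformly within its
cell. Any two nodes occupy any ordered pair of cells with probability
$\frac{1}{n^2}$, so the hashes are uniform and pairwise independent. For $K = 2$,
integrating over the distance $t$ of the winning probe gives
\[
Z = 2\int_0^{x_1} \sum_{i=1}^n \max(x_i - t, 0) \,\mathrm{d}t
  = \sum_{i=1}^n x_i^2.
\]
In the matched case the gap between the nodes of adjacent cells is
$(1 + \xi - \xi')/n$, with $\xi, \xi'$ independent and uniform on $[0,1]$. So
$nZ$ has conditional mean $\frac{7}{6}$. By Markov's inequality
$nZ < \frac{3}{2}$ with probability at least
$\frac{2}{9}\left(1 - \frac{1}{n}\right)$, and the ratio does not concentrate at
2. We have not determined how much independence is enough.

\end{document}
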